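# Safe obstacle discretization with few points: arbitrary shapes, higher dimensions, and moving obstacles

Claude

*Autonomous unpublished manuscript*

## Abstract

Reachability-based planners can certify a trajectory by checking finitely many points placed within a buffer distance $b$ of the obstacles. Each point is a constraint at runtime, so the number of points matters. The existing discretization theorem covers convex planar robots and polygonal obstacles, and its output grows with the obstacle's perimeter and vertex count. This work gives discretizations whose size is bounded independently of the obstacle. The robot is any union of convex links with bounded diameter and with inradius bounded below. The obstacle is any compact set in a fixed ball of $\mathbb R^d$.

For static obstacles, $O(r^{-(d-1)})$ points suffice, where $r$ ranges from order $b$ for polytopal links to order $\sqrt b$ for round links. For moving obstacles, we assume that the robot has bounded speed and acceleration over a fixed horizon. Then $O(r^{-d})$ time-stamped points suffice for any obstacle motion. For a disc robot in the plane, this lowers the best previous count from $b^{-3/2}$ to $b^{-1}$. For a rectangular robot, the count falls from $b^{-2}$ to $b^{-3/2}\log(1/b)$ when the obstacle moves rigidly with bounded relative speed and acceleration, and to $b^{-2+1/1200}$ in general. In the plane we prove matching lower bounds for the static, disc, and rigid-motion cases, including the logarithm. For the last case we prove only a lower bound of $b^{-7/4+o(1)}$.

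## 1 Introduction

A receding-horizon planner must repeatedly decide which of its candidate trajectories avoid the obstacles it has sensed. Reachability-based Trajectory Design (RTD) [Kousik et al., 2018] does so by replacing each obstacle with a finite set of points. The replacement is *safe* if a robot that misses the points also misses the obstacle. It has *buffer* $b$ if every point lies within distance $b$ of the obstacle. A small buffer preserves free space but requires more points, and each point becomes a constraint in the online optimization.

The main **contribution** of this paper is a set of upper and lower bounds on the number of points needed for an arbitrary compact obstacle in a bounded region, static or moving.

We review earlier work (Section 1.1), outline the method (Section 1.2), list the results (Section 1.3), and fix notation (Section 1.4).

### 1.1 Related Work

Three lines of work bear on this problem.

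#### 1.1.1 Point-Based Methods

The discretization theorem of Kousik et al. [2018, Section 6.4] samples the boundary of a buffered polygon. It shows that a convex planar robot, moving continuously from outside, cannot reach the polygon without touching a sample. The spacing along edges has order $\sqrt b$ for a disc and order $b$ for a rectangle. Every edge and arc of the buffered boundary contributes points, so the count has no bound in terms of $b$ and the sensor range alone.

Vaskov et al. [2019] extend the theorem to moving obstacles by repeating the construction at time steps of order $b$. For polygonal predictions of fixed complexity, this takes order $b^{-3/2}$ points for a disc and $b^{-2}$ points for a rectangle. Their argument uses speed bounds on the robot and the obstacles. These are the best bounds for point discretizations that we know of.

#### 1.1.2 Set-Based Methods

Other planners use constraints that are not point evaluations. Kousik, Holmes, and Vasudevan [2019] treat three dimensions with zonotopes and enclose the robot in a nonrotating box. Schoels et al. [2019] use an acceleration bound to obtain safety between time samples, and Guthrie [2023] uses outer approximations of swept volumes. These methods address a different representation from the one studied here.

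#### 1.1.3 Geometric Methods

Dudley [1974] and Bronshtein and Ivanov [1975] approximate a convex body to error $b$ with $O(b^{-(d-1)/2})$ facets or vertices. The same idea yields small kernels of point sets [Agarwal et al., 2004]. The contrast between smooth and sharp-cornered ranges appears in approximate range searching [Arya et al., 2009]. Our casting construction descends from these nets of directions.

For robots with corners, we use incidence geometry. The *minimal distance problem* asks how many point–line pairs fit in the unit square if each point lies on its own line and at distance at least $\delta$ from all the others. The answer is $\delta^{-3/2+o(1)}$. Cohen, Pohoata, and Zakharov [2025] proved the upper bound with the high–low method of Roth [1972] and Guth, Solomon, and Wang [2019]. Pohoata [2026] proved the lower bound. We use that method and that lower bound.

### 1.2 Proposed Method

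#### 1.2.1 Method in Context

Boundary sampling pays for parts of an obstacle that the robot cannot reach. It also samples time finely enough for a robot that reverses direction instantly. We avoid the first cost by probing the obstacle from outside. We avoid the second by adding a bound on the robot's acceleration.

#### 1.2.2 Method Overview

From each point of a coarse grid, we send a small ball along each direction in a finite set and record where it first touches the obstacle. If a convex link meets the obstacle, one of these balls travels almost entirely inside the link until it stops. Its contact point is then a witness of the collision.

For moving obstacles, we cast balls in space-time, or we match the radius of the ball to the speed of the robot. A separate incidence argument handles corners when the obstacle moves arbitrarily.

### 1.3 Contributions

This paper makes **three contributions**, under the assumptions of Section 2.

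**First**, we extend the static theorem to every dimension, every compact obstacle in a fixed ball, and nonconvex or articulated robots made of convex links. The guarantee applies to each pose separately, and the size bound does not depend on the obstacle (Theorem 9).

**Second**, for robots with bounded speed and acceleration, we reduce the count for moving obstacles by a power of $b$ (Theorems 12, 14, and 18).

**Third**, we prove lower bounds (Theorem 21). They show that Theorems 9 and 14 have the optimal order for every convex planar robot, and that Theorem 12 has the optimal order for round robots.

| Obstacle | Robot | Earlier count | Upper bound here | Lower bound here |
|---|---|---|---|---|
| static, $\mathbb R^2$ | any convex | depends on the polygon | $r^{-1}$ | matching |
| static, $\mathbb R^d$ | ball | planar only | $b^{-(d-1)/2}$ | matching |
| static, $\mathbb R^d$ | polytope | planar only | $b^{-(d-1)}$ | matching |
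| any motion, $\mathbb R^d$ | ball | $b^{-3/2}$ for $d=2$ | $b^{-d/2}$ | matching |
| rigid motion, $\mathbb R^2$ | rectangle | $b^{-2}$ | $b^{-3/2}\log(1/b)$ | matching |
| any motion, $\mathbb R^2$ | rectangle | $b^{-2}$ | $b^{-2+1/1200}$ | $b^{-7/4+o(1)}$ |

*Table 1. Orders of growth as $b\to0$. Our bounds are worst-case over obstacles, and $r$ is defined in Section 2.1. The last three rows use an acceleration bound on the robot, which the earlier counts do not need. For rigid motion, the speed and acceleration bounds are taken in the obstacle's frame.*

### 1.4 Organization and Notation

#### 1.4.1 Paper Structure

Section 2 describes the robot and the obstacles. Sections 3 and 4 treat static and moving obstacles. Section 5 gives lower bounds, and Section 6 applies the results to trajectory optimization. The longer proofs are in the appendices.

#### 1.4.2 Notation

The closed Euclidean ball is $B(x,s)$, and $S^b=S+B(0,b)$. The cardinality of $S$ is $\#S$. An *$s$-net* of a set is a subset within distance $s$ of each of its points.

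We write $X\lesssim Y$ or $X=O(Y)$ when $X\le CY$, and $X\asymp Y$ when both directions hold. Constants depend only on the parameters $d,R,D,L,T,v_{\max},a_{\max}$ introduced below. In lower bounds and examples, they may also depend on the link and on the exponent $\eta$.

## 2 Robot and Obstacle Models

This section defines the robot (Section 2.1) and the discretization problem (Section 2.2). It then reduces the problem to finding obstacle points that come close to the robot (Section 2.3). On a first reading, Example 3 and Definition 6 are enough.

### 2.1 Links

**Assumption 1.** Fix $d\ge2$ and $0<2R\le D$. The robot is a union of *links*. A link is a compact convex subset of $\mathbb R^d$ that has diameter at most $D$ and contains a ball $B(o,R)$.

There is no restriction on the number of links or on their relative positions.

**Definition 2.** For $0<b\le R$, the *rounding radius* $\rho_Q(b)$ of a link $Q$ is the largest $\rho\le R$ such that every point of $Q$ lies within distance $b$ of a ball of radius $\rho$ contained in $Q$.

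The maximum exists by compactness, and every smaller radius has the same property. Shrinking $B(o,R)$ toward a point of $Q$ by the factor $b/D$ shows that $\rho_Q(b)\ge bR/D$.

From now on, fix $0<b\le R$ and $bR/D\le\rho\le R$. We consider links with $\rho_Q(b)\ge\rho$, and we put
$$r=\sqrt{\rho b}.$$

**Example 3.** Call a link *round* if it is a union of balls of a fixed radius. For such a link we can take $\rho\asymp1$, so $r\asymp\sqrt b$. A ball inside a polytope stays away from each vertex by a fixed fraction of its radius. A polytope therefore has $\rho_Q(b)\asymp b$, and $r\asymp b$.

The next assumption is used only for moving obstacles and for the lower bounds.

**Assumption 4.** Each link moves rigidly during $[0,T]$. Each of its material points follows a $C^1$ path whose speed is at most $v_{\max}$ and whose velocity is $a_{\max}$-Lipschitz.

### 2.2 Obstacles and Discretizations

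**Assumption 5.** A *static obstacle* is a compact set $O\subset B(0,L)$. A *moving obstacle* is a compact set $\mathcal O\subset[0,T]\times B(0,L)$, with slices $O(t)$.

A moving obstacle may deform, split, appear, or disappear. It can be any compact prediction of where obstacles might be.

**Definition 6.** A *discretization* of $O$ is a finite set $P\subset O^b$ that meets every link that meets $O$.

A *timed discretization* of $\mathcal O$ is a finite set $P$ of pairs $(t,p)$, with $p\in O(t)^b$, that has the following property. If a moving link $Q(\cdot)$ obeys Assumption 4 and meets $O(t)$ at some time $t$, then $p\in Q(t')$ for some $(t',p)\in P$.

The same set $P$ must work for all links with rounding radius at least $\rho$. It therefore works for every robot made of such links.

### 2.3 Witnesses

A *witness* for a colliding link is an obstacle point within distance $b/4$ of it. For a moving link, both are taken at the same time.

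**Lemma 7.** There is a set $E\subset B(0,1)$ with $\#E\lesssim1$ such that $x+bE$ meets every link within distance $b/4$ of $x$. Hence a set $S$ that contains a witness for every colliding link gives a discretization, or a timed discretization, of size $O(\#S)$.

*Proof.* Let $E$ be a finite $R/(2D)$-net of $B(0,1)$. Take $q\in Q$ with $|q-x|\le b/4$, and shrink $B(o,R)$ toward $q$ by the factor $b/(2D)$. The result is a ball of radius $bR/(2D)$ inside $Q\cap B(x,b)$. It contains a point of $x+bE$. ∎

We work at a slightly smaller scale. For a small constant $\lambda\le1/8$, put
$$\epsilon=\lambda b,\qquad \sigma=\lambda\rho.$$
Shrinking the ball of Definition 2 toward $x$ gives the following fact:
$$\text{each }x\in Q\text{ has a ball }B(z,\sigma)\subset Q\text{ with }|x-z|\le\sigma+\epsilon. \tag{1}$$

Each construction below finds an obstacle point within $C\epsilon$ of the colliding link, where $C$ does not depend on $\lambda$. We then fix $\lambda$ so that $C\lambda\le1/4$ and apply Lemma 7.

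## 3 Static Obstacles

This section presents the casting construction and uses it to prove Theorem 9. We state the construction in $\mathbb R^m$, because Section 4 also applies it in space-time.

### 3.1 Casting a Ball

**Algorithm 1 (Cast).** The input is a compact set $O\subset\mathbb R^m$, a point $g$, and numbers $0<2\sigma\le R_0\le D_0$ and $0<\epsilon\le R_0$.

1. Set $s=\sigma/2+\epsilon$ and $\eta=\dfrac{R_0}{6D_0^2}\sqrt{\sigma\epsilon/2}$.
2. Choose an $\eta$-net of the unit sphere with $O(\eta^{-(m-1)})$ elements.
3. For each direction $e$ in the net, find the least $\mu\ge0$ for which $B(g+\mu e,s)$ meets $O$. If there is one, record one point of the intersection.
4. Return the set $S$ of recorded points.

**Lemma 8.** The output satisfies $S\subset O$ and $\#S\le C(m,R_0,D_0)(\sigma\epsilon)^{-(m-1)/2}$. Suppose a closed convex set $Q$ contains $B(g,R_0)$ and $B(z,\sigma)$. Suppose also that some $x\in O$ satisfies $|x-z|\le\sigma+\epsilon$ and $|x-g|\le D_0$. Then $S$ meets $Q^{2\epsilon}$.

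The proof is in Appendix A.

### 3.2 Proving Safety

Let $G$ be a fixed finite $R/2$-net of $B(0,L+D)$. Every link that meets $B(0,L)$ contains $B(g,R/2)$ for some $g\in G$.

**Theorem 9.** Under Assumptions 1 and 5, every static obstacle in $\mathbb R^d$ has a discretization with
$$\#P\lesssim r^{-(d-1)}.$$

*Proof.* Run Algorithm 1 from each $g\in G$, with $R_0=R/2$ and $D_0=D$. If a link $Q$ contains $x\in O$, then (1) and Lemma 8 give a recorded point within $2\epsilon$ of $Q$. Apply Lemma 7. ∎

**Remark 10.** Consider a planar array of order $b^{-2}$ tiny squares, spaced $4b$ apart. Boundary sampling uses at least order $b^{-2}$ points. Theorem 9 uses $O(b^{-1/2})$ points for a disc robot and $O(b^{-1})$ for a rectangle. For one fixed polygon, the two methods have the same order, and boundary sampling has the better constant.

Next, we let the obstacle move.

## 4 Moving Obstacles

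We first remove the endpoints of the time horizon (Section 4.1). We then treat arbitrary motion (Section 4.2), rigid motion in the plane (Section 4.3), and planar links with corners (Section 4.4). The results are Theorems 12, 14, and 18.

### 4.1 Reparameterizing Time

Make the Chebyshev substitution $t=T(1-\cos\theta)/2$. A moving link is now defined for all $\theta\in\mathbb R$. Put
$$M=\max\{1,\ D,\ v_{\max}T/2+a_{\max}T^2/4\}.$$
As a function of $\theta$, each material path has speed at most $M$ and $M$-Lipschitz velocity.

Every value of $\theta$ corresponds to a time in $[0,T]$, and the obstacle lifts to a compact set over $\theta\in[0,\pi]$. In this section and in Appendices B and C, we write $t$ for this new time.

### 4.2 Arbitrary Motion

The space-time tube $\mathcal T=\{(t,y):y\in Q(t)\}$ need not be convex. It does contain the convex sets that Lemma 8 requires.

**Lemma 11.** Let $x\in Q(t_0)$. Then $\mathcal T$ contains the convex hull of two balls in $\mathbb R^{d+1}$. One has radius $\sigma/(3M^2)$ and lies within distance $\epsilon$ of $(t_0,x)$. The other has radius $R/(8M)$ and center $(t_0,o(t_0))$.

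**Theorem 12.** Under Assumptions 1, 4, and 5, every moving obstacle in $\mathbb R^d$ has a timed discretization with
$$\#P\lesssim r^{-d}.$$

The proofs are in Appendix B. For a disc in the plane, the bound is $O(b^{-1})$. For a rectangle, it is $O(b^{-2})$, which the next two subsections improve.

### 4.3 Rigid Motion in the Plane

Suppose that $O(t)$ is the image of a fixed set $O$ under a given rigid motion. We work in the obstacle's frame, where $O$ is at rest.

A fast link spends little time near each obstacle point. It also cannot turn sharply, so it sweeps out a well-rounded region. The next lemma measures this rounding.

**Lemma 13.** Let $d=2$ and $\gamma=R/(16M)$. Let $\xi$ be a path with $M$-Lipschitz velocity and $v=|\xi'(0)|\le M$. Suppose that $B(g,R/4)\subset B(\xi(0),D)$. Then
$$\bigcup_{|t|\le\gamma v/M}\operatorname{conv}\big(\{\xi(t)\}\cup B(g,R/4)\big)$$
contains a disc of radius $\gamma^2v^2/(4M)$ that contains $\xi(0)$.

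Doubling the speed thus halves the number of spatial points needed and doubles the number of time samples. Each dyadic range of speeds has the same cost.

**Theorem 14.** Let $d=2$, and suppose the obstacle moves rigidly. Suppose Assumptions 1, 4, and 5 hold in the obstacle's frame. Then there is a timed discretization with
$$\#P\lesssim r^{-1}b^{-1/2}\log(2R/\rho).$$

The proofs are in Appendix B. Several rigid obstacles can be handled by taking the union of their discretizations.

### 4.4 Corners and Arbitrary Motion

Near a collision, a corner of a planar link sweeps out a wedge in space-time. We bound the number of such wedges that can each contain a point of their own. The first ingredient is a one-sided version of the minimal distance problem.

**Lemma 15.** Let $0<\delta<1$. Let $(t_i,x_i)\in[0,1]^2$ and $|\alpha_i|\le1$ for $1\le i\le n$. If
$$|x_j-x_i-\alpha_i(t_j-t_i)|>\delta\qquad\text{whenever }i<j,$$
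then $n\lesssim\delta^{-2+1/9}$.

**Definition 16.** Consider tuples $(t_i,x_i,y_i,\alpha_i,\beta_i)$ with $(t_i,x_i)\in[0,1]^2$ and $|\alpha_i|,|\beta_i|\le1$. Put
$$\Phi(i,j)=y_j-y_i-\beta_i(t_j-t_i)-|x_j-x_i-\alpha_i(t_j-t_i)|.$$
A finite family of tuples is a *wedge system of scale $\epsilon$* if $\Phi(i,j)\le-\epsilon$ for all $i\ne j$.

**Lemma 17.** A wedge system of scale $\epsilon<1$ has $O(\epsilon^{-2+1/1152})$ members.

**Theorem 18.** Let $d=2$. Under Assumptions 1, 4, and 5, every moving obstacle has a timed discretization with
$$\#P\lesssim b^{-2+1/1200},$$
whatever the rounding radii of the links.

The proofs are in Appendix C. The proof of Theorem 18 shows that $P$ exists, but it does not give a practical construction.

## 5 Lower Bounds

This section shows that most of the preceding bounds cannot be improved. We identify a narrow part of each link (Section 5.1) and use it to touch the obstacle in many separate places (Section 5.2). We return to the original time variable.

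### 5.1 Tips

Write a point of $\mathbb R^d$ as $(y',y_d)$.

**Definition 19.** A link $A$ has a *tip of width $w$* if, after a rigid motion, $0\in A\subset\{y_d\ge0\}$ and $|y'|\le w$ on $A\cap\{y_d\le b\}$.

In this position, convexity gives
$$|y'|\le w\max\{1,y_d/b\}\qquad\text{for all }y\in A. \tag{2}$$

**Lemma 20.** Every link has a tip of width $O(\sqrt b)$. Every polytope has a tip of width $O(b)$. Every planar link $A$ has a tip of width $O(\sqrt{b\rho_A(b)})$.

### 5.2 Obstacles That Need Many Points

**Theorem 21.** Fix a link $A$ and $\eta>0$. Let $b$ be sufficiently small, and put $\rho=\rho_A(b)$. The following bounds hold even if $P$ only has to detect translations of $A$, in one fixed orientation, that obey Assumption 4 and start outside the buffered obstacle.

1. If $A$ has a tip of width $w$, every discretization of a cube of side $L/d$ has $\#P\gtrsim w^{-(d-1)}$.
2. Every timed discretization of that cube, at rest, has $\#P\gtrsim w^{-(d-1)}b^{-1/2}$.
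3. If $d=2$, some union of rectangles at rest requires $\gtrsim r^{-1}b^{-1/2}\log(2R/\rho)$ timed points.
4. If $d=2$ and $A$ is a polygon, some finite set of points, each moving at speed at most $v_{\max}$, requires $\gtrsim b^{-7/4+\eta}$ timed points.

The obstacles in parts 3 and 4 depend on $b$. The proofs are in Appendix D.

Combined with Lemma 20, part 1 matches Theorem 9 for every planar link, and for polytopes and round links in every dimension. Part 2 matches Theorem 12 for round links. Part 3 matches Theorem 14 for every planar link. Part 4 shows that Theorem 14 fails without rigidity.

## 6 Online Trajectory Optimization

We now state the consequence for RTD. For a trajectory parameter $k$, RTD computes a function $w^l(\cdot,k)$ that is at least $1$ at every point the robot can occupy while tracking $k$. The version for moving obstacles also takes time as an argument.

**Corollary 22.** Let $P$ be given by Theorem 9, 12, 14, or 18, under that theorem's hypotheses. If $w^l(p,k)<1$ for all $p\in P$, then tracking $k$ is collision-free. These constraints admit every $k$ for which $\{w^l(\cdot,k)\ge1\}$ misses the buffered obstacle.

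*Proof.* A collision would put a point of $P$ inside a link, and $w^l\ge1$ at that point. The second claim holds because $P$ lies in the buffered obstacle. ∎

## 7 Conclusion

For robots made of convex links, the number of points needed for a safe discretization is controlled by the robot's shape, the buffer, and the sensor range. The complexity of the obstacle does not enter. An acceleration bound reduces the count for moving obstacles by a power of the buffer.

Some questions remain open. For a polygonal robot and arbitrary obstacle motion, we place the exponent only between $7/4$ and $2-1/1200$. In three or more dimensions, our bounds do not match for every link shape. We have not optimized the constants or tested the constructions in a planner.

## References

P. K. Agarwal, S. Har-Peled, and K. R. Varadarajan (2004). Approximating extent measures of points. *J. ACM* 51.

S. Arya, T. Malamatos, and D. M. Mount (2009). The effect of corners on the complexity of approximate range searching. *Discrete Comput. Geom.* 41.

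E. M. Bronshtein and L. D. Ivanov (1975). The approximation of convex sets by polyhedra. *Siberian Math. J.* 16.

A. Cohen, C. Pohoata, and D. Zakharov (2025). Lower bounds for incidences. *Invent. Math.* arXiv:2409.07658.

R. M. Dudley (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10.

L. Guth, N. Solomon, and H. Wang (2019). Incidence estimates for well spaced tubes. *Geom. Funct. Anal.* 29.

J. Guthrie (2023). A differentiable signed distance representation for continuous collision avoidance in optimization-based motion planning. arXiv:2302.09704.

S. Kousik, P. Holmes, and R. Vasudevan (2019). Technical report: Safe, aggressive quadrotor flight via reachability-based trajectory design. arXiv:1904.05728.

S. Kousik, S. Vaskov, F. Bu, M. Johnson-Roberson, and R. Vasudevan (2018). Bridging the gap between safety and real-time performance in receding-horizon trajectory design for mobile robots. arXiv:1809.06746.

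G. J. Minty (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29.

C. Pohoata (2026). The sharp exponent for the minimal distance problem. arXiv:2607.20422.

R. T. Rockafellar (1970). *Convex Analysis*. Princeton University Press.

K. F. Roth (1972). On a problem of Heilbronn, II. *Proc. London Math. Soc.* (3) 25.

T. Schoels, L. Palmieri, K. O. Arras, and M. Diehl (2019). An NMPC approach using convex inner approximations for online motion planning with guaranteed collision avoidance. arXiv:1909.08267.

S. Vaskov, S. Kousik, H. Larson, F. Bu, J. Ward, S. Worrall, M. Johnson-Roberson, and R. Vasudevan (2019). Towards provably not-at-fault control of autonomous robots in arbitrary dynamic environments. arXiv:1902.02851.

## Appendix A: Static Obstacle Proof

### Proof of Lemma 8

The size bound follows from the choice of $\eta$. For the second claim, it suffices to find a point $q$ on one of the rays such that
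$$x\in B(q,s)\subset Q^{2\epsilon}. \tag{3}$$
Indeed, $B(g,s)\subset Q^{2\epsilon}$, and $Q^{2\epsilon}$ is convex. The ball therefore stays inside $Q^{2\epsilon}$ on its way from $g$ to $q$, and it stops no later than $q$.

The set $Q_-=\{y:B(y,\sigma)\subset Q\}$ is closed and convex, and it contains $B(g,R_0/2)$. Replace $z$ by the point of $Q_-$ nearest to $x$, and put $y=(x+z)/2$. Projection onto $Q_-$ is nonexpansive, so $|z-g|\le D_0$ and $|y-g|\le D_0$.

If $y=g$, then $q=g$ satisfies (3). Otherwise, put $e_0=(y-g)/|y-g|$ and $\gamma=R_0/(2D_0)$. Let $u=(x-z)/|x-z|$ if $x\ne z$, and let $u=e_0$ if $x=z$.

In the first case, $u$ is an outer normal of $Q_-$ at $z$. Since $g+R_0u/2\in Q_-$, we get
$$\langle y-g,u\rangle\ge\langle z-g,u\rangle\ge R_0/2.$$
In both cases, $\langle e_0,u\rangle\ge\gamma$.

Choose $e$ in the net with $|e-e_0|\le\eta$. Since $\eta\le\gamma/3$, we have $\langle e,u\rangle\ge\gamma/2$. The ray in direction $e$ meets the hyperplane $y+u^\perp$ at $q=g+\mu e$, where
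$$\mu=|y-g|\,\frac{\langle e_0,u\rangle}{\langle e,u\rangle}.$$
It follows that
$$|q-y|\le\big|\mu-|y-g|\big|+D_0\eta\le3D_0\eta/\gamma=\sqrt{\sigma\epsilon/2}.$$
By the Pythagorean theorem,
$$|q-x|^2=|q-z|^2\le(\sigma+\epsilon)^2/4+\sigma\epsilon/2\le s^2.$$
Thus $x\in B(q,s)\subset B(z,\sigma+2\epsilon)\subset Q^{2\epsilon}$, which is (3). ∎

## Appendix B: Moving Obstacle Proofs

### B.1 Proof of Lemma 11

*The small ball.* Take the ball from (1) at time $t_0$, and let $z(t)$ be the material path of its center. Choose $y_0\in B(z(t_0),\sigma)$ with $|x-y_0|\le\epsilon$. Put
$$n=y_0-z(t_0),\qquad N=(-\langle n,z'(t_0)\rangle,n),\qquad\Lambda=3M^2.$$
For $(h,u)\in\mathbb R\times\mathbb R^d$, the speed and acceleration bounds give
$$
\begin{aligned}
|y_0+u-z(t_0+h)|^2
&\le|n|^2+2\langle n,u-hz'(t_0)\rangle+\sigma Mh^2+(|u|+M|h|)^2\\
&\le|n|^2+2\langle N,(h,u)\rangle+\Lambda|(h,u)|^2.
\end{aligned}
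$$
The set where the last expression is at most $\sigma^2$ is a ball containing the origin. Since $|N|\ge|n|$, its squared radius is
$$(\sigma^2-|n|^2)/\Lambda+|N|^2/\Lambda^2\ge\sigma^2/\Lambda^2.$$
Hence $\mathcal T$ contains a ball of radius $\sigma/\Lambda$ that contains $(t_0,y_0)$.

*The convex hull.* Put $R'=R/(8M)$. Let $(t_1,y_1)$ lie in the small ball, so that $|t_1-t_0|\le2\sigma/\Lambda\le R'$. Let $(t_2,y_2)\in B((t_0,o(t_0)),R')$. For $0<\mu\le1$, put $t=(1-\mu)t_1+\mu t_2$.

We have $|y_2-o(t)|\le R'+MR'\le R/4$, so $B(y_2,R/2)\subset Q(t)$. Also $y_1=y_1'+u$, where $y_1'\in Q(t)$ and $|u|\le M|t-t_1|\le\mu R/4$. Therefore
$$(1-\mu)y_1+\mu y_2=(1-\mu)y_1'+\mu\Big(y_2+\frac{1-\mu}{\mu}u\Big)\in Q(t).$$
These segments make up the convex hull of the two balls. ∎

### B.2 Proof of Theorem 12

Keep $R'=R/(8M)$, and take a fixed finite $R'/2$-net of $[0,\pi]\times B(0,L+D)$. From each of its points, run Algorithm 1 on the lifted obstacle in $\mathbb R^{d+1}$. Use $R_0=R'/2$, $D_0=D+R'$, and $\sigma/(3M^2)$ in place of $\sigma$. These parameters are admissible when $\lambda$ is small.

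The number of recorded points is $O((\sigma\epsilon)^{-d/2})$. If a link collides with the obstacle, Lemmas 11 and 8 give a recorded point $(t,x')$ within $2\epsilon$ of its tube. The speed bound then gives $\operatorname{dist}(x',Q(t))\le2(1+M)\epsilon$. Apply Lemma 7. ∎

### B.3 Proof of Lemma 13

We may assume $v>0$. Choose orthonormal coordinates in which $\xi(0)=0$, $\xi'(0)=(v,0)$, and $g_2\ge0$. Put $q=g+(0,R/4)$ and $s=\gamma^2v^2/(4M)$. We show that each nonzero $y\in B((0,s),s)$ lies on a segment $[\xi(t),q]$.

Such a point satisfies $|y|^2\le2sy_2$ and $|y|\le2s\le R/8$. Hence $q_2-y_2\ge R/8$ and $|q-y|\le2M$. So $q-y$ has a unit normal $n$ with $n_1\ge\gamma$.

Put $h=2|y|/(\gamma v)$, which is at most $\gamma v/M$. For $|t|\le h$,
$$|\xi(t)-(vt,0)|\le Mh^2/2=|y|^2/(2s)\le y_2. \tag{4}$$
The function $f(t)=\langle n,\xi(t)-y\rangle$ therefore satisfies $f(h)\ge\gamma vh-y_2-|y|\ge0$. Similarly, $f(-h)\le0$.

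At a zero of $f$, the points $\xi(t)$, $y$, and $q$ are collinear. By (4), $\xi_2(t)\le y_2<q_2$. Thus $y\in[\xi(t),q]$. ∎

### B.4 Proof of Theorem 14

*Construction.* Keep $\gamma=R/(16M)$. For each $k\ge0$ with $\sigma_k=4^k\sigma\le R/8$, put
$$\tau_k=2^{-k}\gamma\sqrt{\epsilon/(33M)}.$$
For each $g\in G$, run Algorithm 1 on $O$ with $R_0=R/4$, $D_0=D$, and $\sigma_k$ in place of $\sigma$. Call the output $S_{g,k}$. Pair each of its points with $\lceil2\pi/\tau_k\rceil$ equally spaced times modulo $2\pi$.

Each $k$ contributes
$$O\big(2^{-k}(\sigma\epsilon)^{-1/2}\cdot2^k\epsilon^{-1/2}\big)=O(r^{-1}b^{-1/2})$$
pairs. There are $O(\log(2R/\rho))$ values of $k$.

*Finding an obstacle point.* Suppose a link contains $x\in O$ at some time, which we shift to $0$. Take the ball from (1), with material center $z(t)$. Choose $x_0\in B(z(0),\sigma)$ with $|x-x_0|\le\epsilon$, and choose $g\in G$ with $|g-o(0)|\le R/2$. For $|t|\le2\gamma$,
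$$C(t):=\operatorname{conv}\big(B(z(t),\sigma)\cup B(g,R/4)\big)\subset Q(t).$$

Put $v=|z'(0)|$, and let $W$ be the union of the sets $C(t)$ over $|t|\le\gamma v/M$. Apply Lemma 13 to $\xi(t)=x_0+z(t)-z(0)$. It shows that $W$ contains a disc of radius $s=\gamma^2v^2/(4M)$ that contains $x_0$. The set $W$ also contains $B(z(0),\sigma)$.

Let $k$ be the largest integer with $\sigma_k\le\max\{\sigma,s\}$. Then $\sigma_k\le R/8$, and $W$ contains a disc of radius $\sigma_k$ that contains $x_0$. Maximality of $k$ gives
$$v^2\le16M\sigma_k/\gamma^2. \tag{5}$$
Each $C(t)$ is convex and contains $B(g,R/4)$. So $W$ contains the convex hull of this disc and $B(g,R/4)$. By Lemma 8, some $x'\in S_{g,k}$ lies within $2\epsilon$ of $C(t_1)$, for some $|t_1|\le\gamma v/M$.

*Finding a sample time.* The set $C(t)$ is the union, over $\mu\in[0,1]$, of the discs with center and radius
$$\zeta(t)=(1-\mu)z(t)+\mu g,\qquad \sigma'=(1-\mu)\sigma+\mu R/4\ge\sigma.$$
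Fix $\mu$ with $|x'-\zeta(t_1)|\le\sigma'+2\epsilon$. Note that $|\zeta'(t_1)|\le2v$.

Take $h$ of a sign for which $h\langle x'-\zeta(t_1),\zeta'(t_1)\rangle\ge0$. Using (5),
$$
\begin{aligned}
|x'-\zeta(t_1+h)|
&\le\sqrt{(\sigma'+2\epsilon)^2+4v^2h^2}+Mh^2/2\\
&\le\sigma'+2\epsilon+(2v^2/\sigma+M/2)h^2\\
&\le\sigma'+2\epsilon+33M4^kh^2/\gamma^2.
\end{aligned}
$$
For $|h|\le\tau_k$, this is at most $\sigma'+3\epsilon$, and $|t_1+h|\le2\gamma$. So $x'$ stays within $3\epsilon$ of the link throughout an interval of length $\tau_k$. That interval contains a sample time. Apply Lemma 7. ∎

## Appendix C: Incidence Proofs

In C.1 and C.2, all constants are absolute. The letter $c$ denotes a sufficiently small positive constant, which may change between uses.

### C.1 Proof of Lemma 15

We count approximate incidences in two ways, following the high–low method.

Write $n=\kappa\delta^{-2}$. We may assume that $\delta$ is small and that $\kappa\ge\delta^{1/9}$. Put
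$$p_i=x_i-\alpha_it_i,\qquad e_{ij}=x_j-\alpha_it_j-p_i.$$
The points $(t_i,x_i)$ are $\delta/2$-separated in the maximum norm. So are the *dual points* $(\alpha_i,p_i)$, because $e_{ij}=(\alpha_j-\alpha_i)t_j+p_j-p_i$. In particular, $\kappa\lesssim1$.

Put $\theta=\sqrt{\delta/2}$, and let $I$ be the number of pairs $i<j$ with $|e_{ij}|\le4\theta$.

*Lower bound on $I$.* Partition both planes into squares of side $\theta$. A square in the $(t,x)$-plane contains $O(1/\theta)$ indices whose slopes lie in a given interval of length $\theta$. Indeed, let $\bar\alpha$ be one of these slopes. The values $x_i-\bar\alpha t_i$ lie in an interval of length $2\theta$ and are separated by $\delta-\theta^2=\delta/2$.

Discard the squares in the $(t,x)$-plane that contain fewer than $cn\theta^2$ indices. At least half of the indices remain. In each remaining square, call the smaller half of the indices, rounded down, *early*, and call the others *late*.

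By Cauchy–Schwarz, there are $\gtrsim n^2\theta^2$ ordered pairs $(i,i')$ of early indices whose dual points share a square. For at least half of these pairs, the last early index in the square of $i$ is at most the last early index in the square of $i'$.

For such a pair, let $j$ be any late index in the square of $i'$. Then $i<j$, and $|e_{ij}|\le|e_{i'j}|+2\theta\le4\theta$. This gives $\gtrsim n^3\theta^4$ triples $(i,i',j)$. Each pair $(i,j)$ occurs in $O(1/\theta)$ of them. Hence
$$I\gtrsim n^3\theta^5\asymp\kappa^3\theta^{-7}. \tag{6}$$

*Upper bound on $I$.* Let $U$ and $V$ be sets of indices such that every member of $U$ precedes every member of $V$. Let $f$ be the indicator of the squares of side $\delta/10$ centered at the points of $V$. Define $g$ in the same way from the dual points of $U$. Put
$$\mathcal Rf(\alpha,p)=\int f(t,\alpha t+p)\,dt.$$
The hypothesis gives $\langle\mathcal Rf,g\rangle=0$.

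Let $\mathcal A$ average in $p$ over shifts in $[-5\theta,5\theta]$. The Fourier transform of $\mathcal Rf$ in $p$ is $\widehat f(-\alpha\xi,\xi)$. Also,
$$\Big|1-\frac{\sin5\theta\xi}{5\theta\xi}\Big|^2\lesssim\theta|\xi|.$$
Plancherel's theorem and the substitution $\zeta=-\alpha\xi$ now give
$$\|\mathcal A\mathcal Rf-\mathcal Rf\|_2\lesssim\theta^{1/2}\|f\|_2.$$

Each pair in $U\times V$ with $|e_{ij}|\le4\theta$ contributes $\gtrsim\delta^4/\theta$ to $\langle\mathcal A\mathcal Rf,g\rangle$. Since $\|f\|_2\|g\|_2\asymp\delta^2\sqrt{\#U\,\#V}$, the number of these pairs is
$$O\big(\theta^{3/2}\delta^{-2}\sqrt{\#U\,\#V}\big).$$

Repeatedly bisecting $\{1,\dots,n\}$ partitions the pairs $i<j$ into such products. There are $O(\log n)$ levels, and the sets at each level have total size at most $n$. Therefore
$$I\lesssim\theta^{3/2}\delta^{-2}n\log n\lesssim\kappa\theta^{-13/2}\log(1/\delta).$$
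Together with (6), this gives $\kappa^2\lesssim\delta^{1/4}\log(1/\delta)$. Hence $\kappa\lesssim\delta^{1/9}$. ∎

### C.2 Proof of Lemma 17

The plan is to show that a large wedge system contains many nearly coplanar lines. Ordering them by height above their plane then reduces the problem to Lemma 15.

We may take $\epsilon$ small. After decreasing it by a bounded factor, assume $\epsilon=\delta^4$, where $1/\delta$ is an integer. Write the size of the system as $\kappa\delta^{-8}$. We must show that $\kappa\lesssim\delta^{1/288}$, so assume $\kappa\ge\delta^{1/288}$.

For indices $i$ and $j$, write $\Delta t=t_j-t_i$, and similarly for the other coordinates. Partition the $(t,x)$-square into *blocks* of side $\delta$, and partition the blocks into *cells* of side $\delta^2$.

**Step 1: Local counts.** The inequalities for $(i,j)$ and $(j,i)$ give
$$|\Delta y|\le|\Delta x|+2|\Delta t|-\epsilon. \tag{7}$$
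So the points $(t_i,x_i)$ are $\epsilon/3$-separated, and $\kappa\lesssim1$. If $\alpha_i$ and $\alpha_j$ are within $\delta$ of $\bar\alpha$, adding the two inequalities gives
$$\Delta\beta\,\Delta t+2\epsilon\le2|\Delta x-\bar\alpha\Delta t|+2\delta|\Delta t|. \tag{8}$$

We claim that
$$\text{a cell contains }O(\delta^{-3})\text{ indices with }\alpha\text{ in a given interval of length }\delta. \tag{9}$$
Choose $\bar\alpha\in[-1,1]$ in that interval. Cut the cell into $O(\delta^{-2})$ strips of slope $\bar\alpha$ and vertical width $\epsilon/2$. Order the $k+1$ relevant indices in one strip by $t$.

By (8), consecutive indices satisfy $\epsilon\le(2\delta-\Delta\beta)\Delta t$. The first factors are positive and sum to at most $2\delta k+2$. The second factors sum to at most $\delta^2$. Cauchy–Schwarz gives $k^2\delta^4\le(2\delta k+2)\delta^2$, so $k\le3/\delta$. This proves (9).

**Step 2: Bundles.** Label each index by its block and by
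$$\bar\alpha=\delta\lfloor\alpha/\delta\rfloor,\qquad
\lfloor(x-\bar\alpha t)/\delta^2\rfloor,\qquad
\lfloor(t-\beta)/\delta\rfloor.$$
The last label is the standard parameterization of a monotone graph [Minty, 1962]. Indices with identical labels form a *bundle*.

If the three displayed labels of $i$ and $j$ agree, then $|\Delta\beta-\Delta t|\le\delta$. By (8), $\Delta t^2\le2\delta^2+3\delta|\Delta t|$. Thus $\Delta t$, $\Delta x$, and $\Delta\beta$ are $O(\delta)$. These three labels therefore determine the block up to $O(1)$ choices, and there are $O(\delta^{-4})$ bundles.

Within a bundle, the labels and the inequalities for $(i,j)$ and $(j,i)$ give
$$|\Delta x-\alpha_i\Delta t|+|\Delta y-\beta_i\Delta t|\lesssim\delta^2. \tag{10}$$

Discard the bundles with fewer than $c\kappa\delta^{-4}$ indices. At least half of the indices remain, so some block contains $\gtrsim\kappa\delta^{-6}$ of them. Keep all remaining bundles in that block, or any $\delta^{-2}$ of them if there are more. We obtain a family $\mathcal B$ of at most $\delta^{-2}$ bundles, containing $n_1\gtrsim\kappa\delta^{-6}$ indices.

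Move one of their points to the origin, and divide $(t,x,y)$ by $\delta$. Denote the new coordinates by primes. They are bounded, by (7). Index $i$ determines the line
$$x'=\alpha_it'+p_i,\qquad y'=\beta_it'+q_i$$
through its point. The four parameters are bounded. By (10), they agree up to $O(\delta)$ within a bundle. Give each bundle the parameters of one of its members.

The indices of this block with $(\alpha,p)$ in a square of side $O(\delta)$ lie in $O(1/\delta)$ cells. By (9), there are $O(\delta^{-4})$ of them. Consequently,
$$\text{a }\delta\text{-square in the }(\alpha,p)\text{-plane contains }O(1/\kappa)\text{ bundles of }\mathcal B. \tag{11}$$

**Step 3: Crossings.** Say that two bundles *cross* if they have indices in a common cell.

By Cauchy–Schwarz, at least $n_1^2\delta^2\gtrsim n_1\kappa\delta^{-4}$ ordered pairs of the retained indices share a cell. By (9), only $O(cn_1\kappa\delta^{-4})$ of these pairs have $|\Delta\alpha|\le c\kappa$. So $\gtrsim\kappa^2\delta^{-10}$ pairs have $|\Delta\alpha|\gtrsim\kappa$.

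Two bundles whose slopes differ by $\gtrsim\kappa$ share $O(1/\kappa)$ cells. By (9), they account for $O(\kappa^{-1}\delta^{-6})$ pairs. Hence there are $\gtrsim\kappa^3\delta^{-4}$ ordered pairs of crossing bundles.

By Hölder's inequality, there are $\gtrsim\kappa^9\delta^{-8}$ quadruples $(U,U_1,U_2,U_3)$ in $\mathcal B$ such that $U$ crosses each $U_k$.

Write $(\alpha_k,p_k,\beta_k,q_k)$ for the parameters of $U_k$. Call the triple $(U_1,U_2,U_3)$ *degenerate* if
$$\big|(\alpha_2-\alpha_1)(p_3-p_1)-(\alpha_3-\alpha_1)(p_2-p_1)\big|\le\omega,
\qquad\omega=c\kappa^{11}.$$
Here $\delta\le\omega\le1$. In a bounded part of $\mathbb R^2\times\mathbb R^2$, the set where $|\det(u,v)|\le\omega+O(\delta)$ has measure $O(\omega)$. By (11), there are $O(\omega\kappa^{-2}\delta^{-6})$ degenerate triples. They occur in $O(\omega\kappa^{-2}\delta^{-8})$ quadruples, which is at most half of the total when $c$ is small.

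Some nondegenerate triple is therefore crossed by $\gtrsim\kappa^9\delta^{-2}$ bundles. Let $J$ be the set of their indices. Then $\#J\gtrsim\kappa^{10}\delta^{-6}$.

**Step 4: A common plane.** By (7), the lines of two crossing bundles come within $O(\delta)$ of each other at a bounded value of $t'$. Thus $\Delta\alpha\,t'+\Delta p$ and $\Delta\beta\,t'+\Delta q$ are both $O(\delta)$. Eliminating $t'$ shows that each $i\in J$ satisfies
$$(\alpha_i-\alpha_k)(q_i-q_k)-(\beta_i-\beta_k)(p_i-p_k)=O(\delta),\qquad k=1,2,3.$$

Subtract the first relation from the other two. The quadratic terms in the parameters of $i$ cancel. What remains is a linear system for $(q_i,\beta_i)$ whose determinant exceeds $\omega$ in absolute value. Cramer's rule gives
$$\beta_i=m_0+m_1\alpha_i+m_2p_i+O(\delta/\omega), \tag{12}$$
where $m_0,m_1,m_2=O(1/\omega)$ do not depend on $i$.

**Step 5: Ordering by height.** Return to the original coordinates, and put $\tau=c'\omega\delta^3$ for a small constant $c'$. Some square of side $\tau$ contains
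$$\gtrsim\kappa^{10}\delta^{-6}(\tau/\delta)^2\gtrsim\kappa^{32}\delta^{-2}$$
indices of $J$.

On this square, $t'$ and $x'$ vary by at most $\delta$. Substituting $p_i=x_i'-\alpha_it_i'$ into (12) gives
$$\beta_i=\mu_0+\mu_1\alpha_i+O(\delta/\omega),\qquad\mu_1=O(1/\omega),$$
with $\mu_0$ and $\mu_1$ independent of $i$.

Put $\psi_i=y_i-\mu_0t_i-\mu_1x_i$. If $i\ne j$ and $|\Delta x-\alpha_i\Delta t|\le\delta\tau$, then
$$
\begin{aligned}
\psi_j-\psi_i
&=(\Delta y-\beta_i\Delta t)-\mu_1(\Delta x-\alpha_i\Delta t)+O(\delta\tau/\omega)\\
&\le-\epsilon+O(c'\epsilon)<0.
\end{aligned}
$$

Order the indices by increasing $\psi$, and rescale the square to unit size. The hypothesis of Lemma 15 now holds. Hence $\kappa^{32}\lesssim\delta^{1/9}$, which gives $\kappa\lesssim\delta^{1/288}=\epsilon^{1/1152}$. ∎

### C.3 Proof of Theorem 18

A *contact* consists of a moving link, a time $t_*\in[0,\pi]$, and a point $z_*\in Q(t_*)\cap O(t_*)$. Let $\xi$ be the material path through $z_*$.

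*A triangle inside the link.* Choose $u$ with $R/2\le|u|\le D$ and $|z_*+u-o(t_*)|\le R/2$. This is possible by moving $o(t_*)$ a distance $R/2$ away from $z_*$. Round $u$ to a point $\bar u$ of a fixed finite $R/8$-net of that annulus. For $|t-t_*|\le R/(8M)$,
$$B(\xi(t)+\bar u,R/8)\subset Q(t).$$

Choose $\nu\perp\bar u$ with $|\nu|=R/8$, and write spatial points as $x\nu+y\bar u$. In these coordinates, $Q(t)$ contains the triangle $\xi(t)+\{|x|\le y\le1\}$. For a constant $\Lambda$, we can write
$$\xi(t)=(x_*+\alpha\Delta t,\ y_*+\beta\Delta t)+(e_1,e_2),\qquad\Delta t=t-t_*,$$
where $|\alpha|,|\beta|\le\Lambda$ and $|e_1|+|e_2|\le\Lambda\Delta t^2$.

Sort the contacts into $O(1)$ types according to $\bar u$ and a small cube containing $(t_*,x_*,y_*)$. Fix one type. Suppose a point $(t,x,y)$ of its cube satisfies
$$y-y_*-\beta\Delta t-\Lambda\Delta t^2+C\epsilon\ge|x-x_*-\alpha\Delta t|. \tag{13}$$
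If the cube and $\lambda$ are small enough, then $(x,y+C\epsilon)$ lies in the triangle. So $(x,y)$ is within $O(\epsilon)$ of $Q(t)$.

Replace $y$ by $y-\Lambda t^2$ and $\beta$ by $\beta-2\Lambda t_*$. This removes the quadratic term from (13). Multiply time by $8\Lambda$ and translate the coordinates. If the cubes are small, each contact now gives a tuple as in Definition 16. For another contact $j$ of this type, (13) reads $\Phi(*,j)\ge-C\epsilon$.

*Selecting witnesses.* Choose $m\lesssim\epsilon^{-5}$ contacts whose tuples form an $\epsilon$-net of all tuples of this type. Draw an arc $j\to i$ between distinct chosen contacts when $\Phi(i,j)>-\epsilon$. An independent set of this directed graph is a wedge system. By Lemma 17, its size is at most some $n\lesssim\epsilon^{-2+1/1152}$.

By Turán's theorem, any $m'$ vertices span at least $m'(m'/n-1)/2$ edges. So one of them, together with its out-neighbors, accounts for at least $m'/(2n)$ of these vertices. Select that vertex, delete it and its out-neighbors, and repeat.

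The process ends after $O(n\log(1/\epsilon))$ selections. Every vertex $i$ then has a selected $j$ with $\Phi(i,j)>-\epsilon$.

The function $\Phi$ is Lipschitz in its first tuple. Every contact of this type therefore has a selected $j$ with $\Phi(*,j)\ge-C\epsilon$. By (13), the obstacle point of $j$ is a witness. Sum over the types and apply Lemma 7. The logarithm is absorbed because $1/1152>1/1200$. ∎

## Appendix D: Lower Bound Proofs

### D.1 Proof of Lemma 20

Take any $z\in A$ and a point $x\in A$ farthest from it. Then $A\subset B(z,|x-z|)$, so the tip at $x$ has width at most $\sqrt{2Db}$. For a polytope, take a vertex and a hyperplane that supports only that vertex. The resulting tip has width $O(b)$.

Now let $d=2$. If $\rho_A(b)\ge R/2$, the first bound suffices. Otherwise, put $\rho'=2\rho_A(b)<R$ and
$$A_-=\{z:B(z,\rho')\subset A\}.$$
Let $x\in A$ maximize the distance to $A_-$. Call this distance $s$, and let $z$ be the nearest point of $A_-$. Definition 2 gives $s>\rho'+b$. Shrinking $B(o,R)$ toward $x$ gives $s\le\rho'D/R$.

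The set $A_-$ is defined by the inequalities
$$\langle z,n\rangle\le\max_{y\in A}\langle y,n\rangle-\rho',\qquad|n|=1.$$
They hold strictly at $o$. The normal cone at $z$ is therefore generated by the vectors $n$ that give equality [Rockafellar, 1970, Corollary 23.7.1]. By Carathéodory's theorem, $x-z$ lies in a cone $\Sigma$ generated by two such vectors $n_1,n_2$. They are not opposite, because $\langle z-o,n_k\rangle>0$.

Every $y\in A\cap(z+\Sigma)$ has $z$ as its nearest point in $A_-$, so $|y-z|\le s$. On the two bounding rays of $z+\Sigma$, points of $A$ satisfy $|y-z|\le\rho'$.

Put $u=(x-z)/s$. The cap
$$\{y\in A:\langle y-z,u\rangle\ge s-b\}$$
is convex, contains $x$, and misses both rays. It therefore lies in $z+\Sigma$, and hence in $B(z,s)$. This gives a tip at $x$ of width at most $\sqrt{2sb}\lesssim\sqrt{b\rho_A(b)}$. ∎

### D.2 Proof of Theorem 21

Place $A$ as in Definition 19. We translate it so that its tip follows
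$$\big(x_0+v(t-t_0),\ y_0+a_0(t-t_0)^2\big),\qquad t_0\in[T/2,T],\quad|v|\le v_{\max}/2. \tag{14}$$
For a sufficiently small constant $a_0$, these motions obey Assumption 4. In each construction below, $y_0\ge0$ and the obstacle has height $O(b\log(1/b))$. For small $b$, the motions therefore start outside the buffer.

**Parts 1 and 2.** Put the top face of the cube in $\{y_d=0\}$. Take $v=0$, $y_0=0$, and $x_0$ in that face. The link touches the cube at time $t_0$. It meets the buffer only where
$$|y'-x_0|\le w\qquad\text{and}\qquad|t-t_0|\le\sqrt{b/a_0}.$$
Let $x_0$ range over a grid of spacing $3w$. The spatial regions are disjoint, which proves part 1. Letting $t_0$ also range over a grid of spacing $3\sqrt{b/a_0}$ proves part 2.

Replacing $a_0(t-t_0)^2$ by $v_{\max}|t-t_0|$ in this argument gives the lower bound $w^{-(d-1)}b^{-1}$. So the gains in Section 4 are impossible under a speed bound alone.

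**Part 3.** By Lemma 20, we may take $w=C_0r$ with $w\ge2b$. Put $\ell=13w$, and let $K$ be the largest integer with $4^K\ell\le L/4$.

For $1\le j\le4^K$, the *level* $\nu(j)$ is the exponent of the largest power of $4$ dividing $j$. The obstacle is the union of the teeth
$$[j\ell-b,\ j\ell+b]\times[-L/4,\ 3b\nu(j)].$$
Their buffers are disjoint.

For $k<K$, call a multiple $j$ of $4^k$ *good for $k$* if
$$\operatorname{dist}(j,4^{k+m}\mathbb Z)\ge m4^k\qquad\text{for }1\le m\le K-k.$$
The proportion of multiples that fail is at most $\sum_{m\ge1}(2m-1)4^{-m}=5/9$. So at least $\frac49\,4^{K-k}$ indices are good for $k$, and each of them has level $k$.

Consider the levels $k\ge0$ with $4^k\le\sqrt{R/\rho}$. For small $b$, they all satisfy $k<K$. For a good $j$, use (14) with
$$x_0=j\ell,\qquad y_0=3bk,\qquad v=4^kw\sqrt{a_0/b}.$$
Since $v\le C_0\sqrt{Ra_0}$, a small choice of $a_0$ ensures $v\le v_{\max}/2$. The link touches tooth $j$ at time $t_0$.

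Suppose that, at time $t_0+h$, the link contains a point $p$ within $b$ of a tooth $j'$ of level $k+m$. Comparing heights and using (2) gives
$$m\ge0,\qquad a_0h^2\le(3m+1)b,\qquad|p_1-j\ell-vh|\le(3m+1)w.$$
Also $|p_1-j'\ell|\le w$. Therefore
$$|j-j'|\ell\le w+(3m+1)w+4^kw\sqrt{3m+1}\le12\max\{1,m\}4^kw.$$
If $j'\ne j$, then $|j-j'|\ge\max\{1,m\}4^k$, because $j$ is good. This contradicts $\ell=13w$.

So $j'=j$ and $m=0$. Then $|vh|\le2w$, that is, $|h|\le2\cdot4^{-k}\sqrt{b/a_0}$. Varying $t_0$ shows that the buffer of tooth $j$ needs $\gtrsim4^kb^{-1/2}$ timed points.

Each level thus needs $\gtrsim4^Kb^{-1/2}\asymp r^{-1}b^{-1/2}$ points. There are $\gtrsim\log(2R/\rho)$ levels.

**Part 4.** We use Theorem 1.1 of Pohoata [2026]. It states that, for every $\eta'>0$ and every sufficiently large $n$, there are points $p_1,\dots,p_n\in[0,1]^2$ and lines $\ell_i\ni p_i$ such that
$$\operatorname{dist}(p_i,\ell_j)\ge n^{-2/3-\eta'}\qquad(i\ne j).$$

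After exchanging the axes if necessary, keep at least half of the pairs so that all slopes lie in $[-1,1]$. Scale the first axis, which represents time, by $\sqrt b$. Scale the second by $v_{\max}\sqrt b/2$. We obtain points $(t_i,x_i)$ and slopes $|v_i|\le v_{\max}/2$.

The polygon has a tip of width $w\lesssim b$. We can therefore choose $n\asymp b^{-3/(4+6\eta')}$ so that
$$|x_j-x_i-v_i(t_j-t_i)|>w+2b\qquad(i\ne j). \tag{15}$$
Place $\gtrsim1/b$ translated copies of this configuration in $[T/2,T]\times[0,L/2]$, on a grid of spacing $C\sqrt b$ with $C$ large.

For each index $j$ in each copy, the obstacle contains the moving point
$$\big(x_j,\ -\min\{v_{\max}|t-t_j|,\ L/2\}\big).$$
For each $i$, use (14) with $(t_0,x_0,y_0,v)=(t_i,x_i,0,v_i)$. This motion touches point $i$.

Suppose it comes within $b$ of point $j$ at time $t$. Comparing heights gives $|t-t_j|\le b/v_{\max}$ and $|t-t_i|\le\sqrt{b/a_0}$. Comparing horizontal coordinates then gives
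$$|x_j-x_i-v_i(t_j-t_i)|\le w+2b.$$
For large $C$, these bounds force $i$ and $j$ into the same copy. By (15), $i=j$.

No timed point in the buffer can therefore detect two of these motions. Thus
$$\#P\gtrsim b^{-1-3/(4+6\eta')}.$$
Taking $\eta'$ small proves the claim. ∎
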